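# A Short Proof of the First Exit Time Theorem for SGD Under Heavy-Tailed Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with heavy-tailed noise is often modeled as the Euler scheme of a stochastic differential equation (SDE) driven by a Brownian motion and an $\alpha$-stable Lévy motion. Nguyen, Şimşekli, Gürbüzbalaban and Richard gave a step-size condition under which the scheme and the SDE have comparable first exit times from a neighborhood of a local minimum. We derive their theorem from two short lemmas about one stopping time: a change of measure with a bounded integrand, and a scalar tail estimate for a single step. The proof needs no moment bounds for either process, no Gronwall lemma and no maximal inequality. It also removes the Novikov and dissipativity assumptions, and gives an explicit error that vanishes with the step-size on any fixed time horizon.

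## 1 Introduction

SGD minimizes a loss $f:\mathbb R^d\to\mathbb R$ by following noisy estimates of its gradient. Experiments on deep networks suggest that this noise can have heavy tails [2]. Heavy tails change how the algorithm leaves a local minimum: under small stable noise, the exit time of an SDE is governed by the width of the basin rather than its depth [3]. To apply such results to an algorithm with step-size $\eta$, one has to compare the two systems

$$dW(s)=-\nabla f(W(s))\,ds+\varepsilon\sigma\,dB(s)+\varepsilon\,dL^\alpha(s),\tag{1}$$

$$W^{k+1}=W^k-\eta\nabla f(W^k)+\varepsilon\sigma\eta^{1/2}\xi_k+\varepsilon\eta^{1/\alpha}\zeta_k,\qquad W^0=W(0).\tag{2}$$

Here $\varepsilon,\sigma>0$, $B$ is a Brownian motion, and $L^\alpha$ is a symmetric $\alpha$-stable motion with independent coordinates. The three objects $W(0)$, $B$, $L^\alpha$ are independent, and $\xi_k,\zeta_k$ are independent copies of $B(1),L^\alpha(1)$. For a local minimum $\bar w$ and a radius $a>0$, the exit times are

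$$\tau_u\triangleq\inf\{s\ge0:\|W(s)-\bar w\|>a+u\},\qquad \bar\tau\triangleq\inf\{k\ge0:\|W^k-\bar w\|>a\}.$$

The main theorem of Nguyen et al. [1, Theorem 2] places $\mathbb P[\bar\tau>K]$ between $\mathbb P[\tau_{-\bar\varepsilon}>K\eta]$ and $\mathbb P[\tau_{\bar\varepsilon}>K\eta]$, up to an error, for a margin $\bar\varepsilon>0$. Their proof, the only one we know, adapts the Brownian analysis of Tzen, Liang and Raginsky [4]. It bounds the moments of the iterates by dissipativity, inserts these bounds into Girsanov's formula, and couples the two systems on the grid. It then controls the oscillation of $W$ in all $K$ steps, using Gronwall's lemma, reflection inequalities, and a maximal moment estimate taken from two other papers. Later work [5, 6] obtains limit laws for the exit times of heavy-tailed recursions directly, which is a different question from this non-asymptotic comparison.

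In this study, we make two changes to the argument. First, we change measure only until the exit. The Girsanov integrand is then bounded, and the global behavior of the processes becomes irrelevant. Second, we pass from discrete to continuous observation on the Euler scheme instead of the SDE. If the grid misses an exit, the scheme must return before the very next grid point, so only one step has to be examined.

The tools are classical. Combining Girsanov's theorem with Pinsker's inequality follows [7, 8, 4] and, for (1), the paper [1], which credits its change of measure to P. Tankov. Stopping in order to avoid Novikov's condition is a standard device; see [9, 10] for its use in discretization analysis. Restarting at a first passage time is the idea behind the inequalities of Lévy and Ottaviani. Finer results on discretely observed exits are known for continuous processes [11, 12].

**Notations.** Throughout, $K\geq1$, $t\triangleq K\eta$, $R\triangleq a+\bar\varepsilon$ and $\underline s\triangleq\eta\lfloor s/\eta\rfloor$. Norms are Euclidean, paths are right-continuous with left limits, and filtrations are augmented in the usual way. The times $\tau_u$ and $\bar\tau$ are written $\tau_{u,a}(\varepsilon)$ and $\bar\tau_{0,a}(\varepsilon)$ in [1].

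## 2 Technical Background

**Symmetric $\alpha$-stable distributions.** Let $1<\alpha\le2$. Let $S$ have characteristic function $e^{-|\omega|^\alpha}$, and let $N$ be an independent standard Gaussian variable. There is a constant $c_\alpha$ such that, for all $x>0$,

$$\mathbb P[S\ge x]\le c_\alpha x^{-\alpha},\qquad \mathbb P[N\ge x]\le e^{-x^2/2}.\tag{3}$$

For $0<p<\alpha$, the absolute moments are

$$\ell_p\triangleq\mathbb E|S|^p=\frac{2^p\,\Gamma(\frac{1+p}2)\Gamma(1-\frac p\alpha)}{\sqrt\pi\,\Gamma(1-\frac p2)},\qquad g_p\triangleq\mathbb E|N|^p=\frac{2^{p/2}\,\Gamma(\frac{1+p}2)}{\sqrt\pi}.$$

See [13, Chapter 1] for the facts about $S$.

**Lévy motions.** Let $(\mathcal F_s)$ be the filtration generated by $W(0)$, $B$ and $L^\alpha$. The noise $Z\triangleq\varepsilon\sigma B+\varepsilon L^\alpha$ has the strong Markov property: for a bounded stopping time $T$, the process $Z(T+\cdot)-Z(T)$ is a copy of $Z$ independent of $\mathcal F_T$. For a unit vector $v$, multiplying characteristic functions gives

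$$\langle v,Z(h)\rangle\overset{\text{law}}=\varepsilon\sigma h^{1/2}N+\varepsilon\Big(h\sum\nolimits_i|v_i|^\alpha\Big)^{1/\alpha}S,\qquad\text{with }\sum\nolimits_i|v_i|^\alpha\le d^{1-\alpha/2}.\tag{4}$$

**Change of measure.** Let $B$ be a Brownian motion for a filtration $(\mathcal G_s)$, and let $\phi$ be bounded and progressively measurable. By Girsanov's theorem [14, Section 3.5],

$$d\mathbb Q\triangleq\exp\Big(\int_0^t\langle\phi_s,dB(s)\rangle-\frac12\int_0^t\|\phi_s\|^2ds\Big)\,d\mathbb P$$

defines a probability measure that agrees with $\mathbb P$ on $\mathcal G_0$. Under $\mathbb Q$, the process $B'\triangleq B-\int_0^\cdot\phi_s\,ds$ is a $(\mathcal G_s)$-Brownian motion on $[0,t]$. The exponent equals $\int_0^t\langle\phi_s,dB'(s)\rangle+\frac12\int_0^t\|\phi_s\|^2ds$, and its $\mathbb Q$-mean is the Kullback–Leibler divergence $\mathrm{KL}(\mathbb Q,\mathbb P)$. Pinsker's inequality therefore gives, for every event $A$,

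$$|\mathbb P[A]-\mathbb Q[A]|^2\le\frac12\mathrm{KL}(\mathbb Q,\mathbb P)=\frac14\,\mathbb E_{\mathbb Q}\int_0^t\|\phi_s\|^2ds.\tag{5}$$

## 3 Assumptions and the Main Result

We list the assumptions of [1] with their original numbering. Our proof never uses A2. From A4 and A5 it takes only the numbers $B_0,m,b$, which appear in A6.

**A1.** Equation (1) has a unique strong solution.

**A2.** The process $(\nabla f(W(s))-\nabla f(W(\underline s)))/(\varepsilon\sigma)$ satisfies Novikov's condition on $[0,t]$.

**A3.** $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\gamma$ for all $x,y$, where $\frac12<\gamma<\min\{\frac1{\sqrt2},\frac\alpha2\}$.

**A4.** $\|\nabla f(0)\|\le B_0$.

**A5.** $\langle x,\nabla f(x)\rangle\ge m\|x\|^{1+\gamma}-b$ for all $x$, where $m>0$ and $b\ge0$.

**A6.** For a given $\delta>0$, and with $\theta\triangleq\gamma^2+2\gamma-1$, we have $0<\eta\le\min\{1,m/M^2\}$ and

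$$t^2\max\big\{K_1\eta^\theta,\ K_2\eta^{2\gamma},\ K_3\eta^{2\gamma/\alpha},\ K_4\eta^\gamma\big\}\le\delta^2/2,$$

where, for a constant $C$,

$$\begin{aligned}
K_1&\triangleq\frac{C3^\gamma M^{2+2\gamma}}{\varepsilon^2\sigma^2}\max\Big\{(2(b+m))^{\gamma^2},\ 2^{\gamma^2}B_0^{2\gamma^2},\ d\varepsilon^{2\gamma^2}\ell_{2\gamma^2},\ d\varepsilon^{2\gamma^2}g_{2\gamma^2}\Big\},\\
K_2&\triangleq\frac{C3^\gamma M^{2+2\gamma}}{2\varepsilon^2\sigma^2}\Big(\mathbb E\|W(0)\|^{2\gamma^2}+\frac{B_0^2}{M^2}\Big),\\
K_3&\triangleq\frac{3^\gamma M^2\varepsilon^{2\gamma-2}d^{2\gamma}}{2\sigma^2}\,\ell_{2\gamma},\qquad
K_4\triangleq\frac{3^\gamma M^2\varepsilon^{2\gamma-2}d^{2\gamma}}{2\sigma^2}\,g_{2\gamma}.
\end{aligned}$$

We first give an explicit bound that holds for every step-size.

**Theorem 1.** *Assume A1 and A3. Put $K_0\triangleq3^\gamma M^{2+2\gamma}a^{2\gamma^2}/(2\varepsilon^2\sigma^2)$ and*

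$$\Delta\triangleq\Big[\frac t2\big(K_0\eta^{2\gamma}+K_3\eta^{2\gamma/\alpha}+\sigma^{2\gamma}K_4\eta^\gamma\big)\Big]^{1/2},$$

$$\mathcal E\triangleq\frac{8a^\gamma M\eta}{\bar\varepsilon}+\exp\Big(-\frac{\bar\varepsilon^2}{8\varepsilon^2\sigma^2\eta}\Big)+8^\alpha c_\alpha d^{1-\alpha/2}\eta\Big(\frac\varepsilon{\bar\varepsilon}\Big)^\alpha.$$

*Then*

$$\mathbb P[\tau_0>t]-\Delta\ \le\ \mathbb P[\bar\tau>K]\ \le\ \mathbb P[\tau_{\bar\varepsilon}>t]+\Delta+\mathcal E.$$

The next statement contains the main theorem of [1]. Write $\Phi(x)\triangleq1-(1-x)_+^K$. The positive part is implicit in [1], where $1-x$ is a lower bound for a probability.

**Theorem 2.** *Assume A1, A3 and A6, with any $C\ge1$, and let $C_\alpha\triangleq2\cdot8^\alpha c_\alpha$. There is a constant $C_1$, independent of $\eta$, $\varepsilon$, $K$ and $\delta$, such that*

$$\mathbb P[\tau_{-\bar\varepsilon}>K\eta]-C_{K,\eta,\varepsilon,d,\bar\varepsilon}-\delta\ \le\ \mathbb P[\bar\tau>K]\ \le\ \mathbb P[\tau_{\bar\varepsilon}>K\eta]+C_{K,\eta,\varepsilon,d,\bar\varepsilon}+\delta,$$

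*where*

$$\begin{aligned}
C_{K,\eta,\varepsilon,d,\bar\varepsilon}\triangleq{}&\frac{C_1(K\eta(d\varepsilon+1)+1)^\gamma e^{M\eta}M\eta}{\bar\varepsilon}+\Phi\Big(Cd\,e^{-\bar\varepsilon^2e^{-2M\eta}/(16d\eta\varepsilon^2\sigma^2)}\Big)\\
&+\Phi\Big(C_\alpha d^{1+\alpha/2}\eta e^{\alpha M\eta}\varepsilon^\alpha\bar\varepsilon^{-\alpha}\Big).
\end{aligned}\tag{6}$$

*If $t\ge\max\{1,\sigma^{2\gamma}\}$ and $C\ge C_*\triangleq(a^2/(2(b+m)))^{\gamma^2}$, one can take $C_1=8a^\gamma$.*

**The constants.** The statement in [1] requires constants independent of $\eta$ and $\varepsilon$. Ours satisfy this, and do not involve the law of $W(0)$. Our $C_1$ depends on $a$ and, outside the explicit case above, on the other fixed parameters, including $\bar\varepsilon$. The calculation in [1] replaces $t$ by $t^2$ in three terms and omits $\sigma$ from a Brownian increment. These steps are harmless when $\sigma\le1\le t$, and in that range Theorem 2 follows from Theorem 1 by comparing terms. Section 6.2 also treats the remaining values of $t$ and $\sigma$, so that the whole statement is covered.

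**Exit time versus problem parameters.** The error $\mathcal E$ does not depend on $K$. For a fixed horizon $t$, we thus have $\Delta+\mathcal E=O(\eta^{\gamma/2})$ as $\eta\to0$. In the same limit, the last term of (6) tends to $1-\exp(-C_\alpha d^{1+\alpha/2}t\varepsilon^\alpha\bar\varepsilon^{-\alpha})>0$. Moreover, we use A3 only on the closed ball of radius $R$ around $\bar w$. Both theorems therefore apply, for example, to quadratic losses.

## 4 Proof Overview

We realize the iterates as $W^k=\hat W(k\eta)$, where $\hat W$ is the usual interpolation

$$\hat W(s)=W(0)-\int_0^s\nabla f(\hat W(\underline r))\,dr+Z(s).\tag{7}$$

This equation determines $\hat W$ from $(W(0),B,L^\alpha)$, one grid interval at a time. Since $\nabla f(\bar w)=0$, A3 gives

$$\|\nabla f(w)\|\le M\|w-\bar w\|^\gamma.\tag{8}$$

This inequality replaces all moment estimates for $W$ and $\hat W$.

We stop a path $x$ as soon as it reaches distance $R$ from $\bar w$, or is found beyond distance $a$ at a grid time:

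$$\rho(x)\triangleq\inf\big\{s\ge0:\ \|x(s)-\bar w\|\ge R\ \text{ or }\ \|x(\underline s)-\bar w\|>a\big\}.$$

By right-continuity, the infimum is attained whenever it is finite. Hence the restriction of $x$ to $[0,s]$ decides whether $\rho(x)>s$. The definitions also give

$$\tau_0\le\rho(W)\le\tau_{\bar\varepsilon},\qquad \rho(\hat W)\le\eta\bar\tau.\tag{9}$$

Two facts remain to be shown. Lemma 1 says that the probabilities of $\{\rho(W)>t\}$ and $\{\rho(\hat W)>t\}$ differ by at most $\Delta$. Lemma 2 says that the grid misses an exit of $\hat W$ with probability at most $\mathcal E$. The Appendix proves both.

## 5 Conclusion

The exit time comparison of [1] is a local statement. It follows from one bounded change of measure before the exit and one noise increment after it. As in [1], the change of measure needs a Brownian component, so the argument does not cover $\sigma=0$.

## 6 Appendix

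### 6.1 Proof of Theorem 1

*Proof.* By (9) and Lemma 1 below,

$$\mathbb P[\tau_0>t]-\Delta\le\mathbb P[\rho(\hat W)>t]\le\mathbb P[\tau_{\bar\varepsilon}>t]+\Delta.$$

If $\bar\tau>K$ and $\rho(\hat W)\le t$, then $\hat W$ is at distance at least $R$ from $\bar w$ at time $\rho(\hat W)$. Thus (9) and Lemma 2, applied with $T=\rho(\hat W)\wedge t$, give

$$\mathbb P[\rho(\hat W)>t]\le\mathbb P[\bar\tau>K]\le\mathbb P[\rho(\hat W)>t]+\mathcal E.$$

The two displays together prove the theorem. ∎

**Lemma 1.** *We have $\big|\mathbb P[\rho(W)>t]-\mathbb P[\rho(\hat W)>t]\big|\le\Delta$.*

*Proof.* Let $\mathcal G_s$ be generated by $W(0)$, the whole path of $L^\alpha$, and $B$ up to time $s$. By independence, $B$ is a $(\mathcal G_s)$-Brownian motion. Define $\mathbb Q$ and $B'$ as in Section 2, using the bounded process

$$\phi_s\triangleq\mathbb I_{\{s<\rho(W)\}}\,\frac{\nabla f(W(s))-\nabla f(W(\underline s))}{\varepsilon\sigma}.$$

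The measures agree on $\mathcal G_0$, and under $\mathbb Q$ the Brownian motion $B'$ is independent of $\mathcal G_0$. So, on $[0,t]$, the triple $(W(0),B',L^\alpha)$ has the same law under $\mathbb Q$ as $(W(0),B,L^\alpha)$ has under $\mathbb P$. Let $W'$ solve (7) with $B'$ in place of $B$. Its law on $[0,t]$ under $\mathbb Q$ is then that of $\hat W$ under $\mathbb P$.

Substituting $dB=dB'+\phi\,ds$ in (1) shows that $W$ satisfies the equation of $W'$ on the closed interval $[0,t\wedge\rho(W)]$. The two paths therefore agree there, and $\{\rho(W)>s\}=\{\rho(W')>s\}$ for all $s\le t$. In particular, $\mathbb Q[\rho(W)>t]=\mathbb P[\rho(\hat W)>t]$. By (5) and A3, the square of the difference in the lemma is at most

$$\frac{M^2}{4\varepsilon^2\sigma^2}\int_0^t\mathbb E\Big[\mathbb I_{\{s<\rho(\hat W)\}}\|\hat W(s)-\hat W(\underline s)\|^{2\gamma}\Big]ds.\tag{10}$$

For $s<\rho(\hat W)$, (8) gives

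$$\|\hat W(s)-\hat W(\underline s)\|\le Ma^\gamma\eta+\varepsilon\|L^\alpha(s)-L^\alpha(\underline s)\|+\varepsilon\sigma\|B(s)-B(\underline s)\|.$$

We now use $(x+y+z)^{2\gamma}\le3^\gamma(x^{2\gamma}+y^{2\gamma}+z^{2\gamma})$, the inequality $\|w\|^{2\gamma}\le\sum_i|w_i|^{2\gamma}$, and the scaling of the two noises. They bound (10) by

$$\frac{3^\gamma M^2t}{4\varepsilon^2\sigma^2}\Big[(Ma^\gamma\eta)^{2\gamma}+d\varepsilon^{2\gamma}\eta^{2\gamma/\alpha}\ell_{2\gamma}+d(\varepsilon\sigma)^{2\gamma}\eta^\gamma g_{2\gamma}\Big].$$

This is at most $\Delta^2$, because $d\le d^{2\gamma}$. ∎

**Lemma 2.** *For every $(\mathcal F_s)$-stopping time $T\le t$,*

$$\mathbb P\big[\bar\tau>K,\ \|\hat W(T)-\bar w\|\ge a+\tfrac34\bar\varepsilon\big]\le\mathcal E.$$

*Proof.* We may assume $Ma^\gamma\eta\le\bar\varepsilon/8$, since otherwise $\mathcal E>1$. Let $T+h$ be the first grid time at or after $T$, so that $h<\eta$ and $T+h\le t$. Let $v$ be the unit vector pointing from $\hat W(T)$ to $\bar w$, or a fixed unit vector if these points coincide. Both $h$ and $v$ are $\mathcal F_T$-measurable.

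On the event in the lemma, $\hat W(T+h)$ lies within distance $a$ of $\bar w$. Hence $\langle v,\hat W(T+h)-\hat W(T)\rangle\ge\frac34\bar\varepsilon$. The drift is evaluated at an iterate that is also within distance $a$ of $\bar w$, so by (8) it contributes at most $\bar\varepsilon/8$. Therefore

$$\langle v,Z(T+h)-Z(T)\rangle\ge\frac{\bar\varepsilon}2+\frac{\bar\varepsilon}8.$$

Given $\mathcal F_T$, the left side has the law (4). Either its Gaussian part is at least $\bar\varepsilon/2$ or its stable part is at least $\bar\varepsilon/8$. By (3), these probabilities are bounded by the second and third terms of $\mathcal E$. ∎

### 6.2 Proof of Theorem 2

*Proof.* Let $J$ be the last term of (6), and take $C_1\ge8a^\gamma$. If either argument of $\Phi$ in (6) is at least $1$, the claim is trivial. Otherwise, since $\Phi(x)\ge x$ on $[0,1]$, a term-by-term comparison gives

$$\mathcal E+J/2\le C_{K,\eta,\varepsilon,d,\bar\varepsilon}.\tag{11}$$

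As $\tau_{-\bar\varepsilon}\le\tau_0$, Theorem 1 implies the claim whenever $\Delta\le\delta+J/2$.

We may also assume $\eta\le\eta_0$ for any $\eta_0>0$ that is independent of $\eta,\varepsilon,K,\delta$. Indeed, taking $C_1\ge\bar\varepsilon/(M\eta_0)$ makes (6) at least $1$ for larger steps. Put

$$t_1\triangleq\max\{1,\sigma^{2\gamma}\},\qquad t_0\triangleq\bar\varepsilon/(8MR^\gamma).$$

**The main case: $t\ge t_1$.** The first entry of the maximum in $K_1$ gives

$$K_0\eta^{2\gamma}\le(C_*/C)\,\eta^{1-\gamma^2}K_1\eta^\theta.$$

Thus $K_0\eta^{2\gamma}\le K_1\eta^\theta$ for all $\eta\le1$ if $C\ge C_*$, and for all sufficiently small $\eta$ otherwise. By A6,

$$\Delta^2\le\frac{t^2}2\big(K_1\eta^\theta+K_3\eta^{2\gamma/\alpha}+K_4\eta^\gamma\big)\le\frac34\delta^2.$$

This proves the claim, with $C_1=8a^\gamma$ when $C\ge C_*$.

**Short horizons: $t\le t_0$.** The processes $W$ and $\hat W$ have the same noise, so (8) yields

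$$\|W(s)-\hat W(s)\|\le2MR^\gamma t\le\bar\varepsilon/4\qquad\text{for }s\le t\wedge\tau_{\bar\varepsilon}\wedge\eta\bar\tau.$$

Taking $s=\eta\bar\tau$ shows that $\tau_{-\bar\varepsilon}>t$ and $\bar\tau\le K$ cannot both hold. This gives the lower bound. Taking $s=\tau_{\bar\varepsilon}$ shows that $\{\bar\tau>K,\ \tau_{\bar\varepsilon}\le t\}$ is contained in the event of Lemma 2 with $T=\tau_{\bar\varepsilon}\wedge t$. Together with (11), this gives the upper bound.

**The remaining horizons: $t_0<t<t_1$.** Let $\lesssim$ hide factors independent of $\eta,\varepsilon,K,\delta$. The definition of $\Delta$, the condition on $K_1$ in A6, and the inequality $\Phi(x)\ge1-e^{-Kx}$ give, respectively,

$$\Delta\lesssim\frac{\eta^\gamma}\varepsilon+\eta^{\gamma/2}\varepsilon^{\gamma-1},\qquad \frac{\eta^{\theta/2}}\varepsilon\lesssim\delta,\qquad \min\{1,\varepsilon^2\}\lesssim J.$$

Hence $\eta^\gamma/\varepsilon\lesssim\eta^{(1-\gamma^2)/2}\delta$. If $\varepsilon\ge1$, then $\eta^{\gamma/2}\varepsilon^{\gamma-1}\lesssim\eta^{\gamma/2}J$. If $\varepsilon<1$, then

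$$\eta^{\gamma/2}\varepsilon^{\gamma-1}=\eta^\kappa\Big(\frac{\eta^{\theta/2}}\varepsilon\Big)^{1-\gamma/3}(\varepsilon^2)^{\gamma/3}\lesssim\eta^\kappa(\delta+J),$$

where $6\kappa=3-4\gamma-\gamma^2(1-\gamma)>3-2\sqrt2-\frac4{27}>0$ by A3. So $\Delta/(\delta+J)$ is at most a constant times a positive power of $\eta$. For a sufficiently small $\eta_0$, we obtain $\Delta\le\delta+J/2$ for all $\eta\le\eta_0$, as required. ∎
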